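# Reflected UAS: Worst-Case Delay and the Best Service-Rate Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflected UAS routes Poisson arrivals to exponential servers by a softmax of the scores $(q_i+c)/\mu_i^\beta$. We determine its worst-case mean delay relative to the optimal dispatcher, over all stable loads and all systems of at most $N$ servers with fastest rate $1$ and slowest rate at least $1/\kappa$. For fixed parameters with $c>0$ and $0<\beta\le1$, the ratio equals, up to powers of $\log N$,

$$\min\{N,\kappa\}^{\beta}+\min\{\kappa,N^{1/(1-\beta)}\}^{1-2\beta},$$

with the second term omitted when $\beta\ge1/2$. Shortest-expected-delay routing therefore loses a factor $\min\{N,\kappa\}$, up to logarithms. When $N\ge2\kappa$ is polynomial in $\kappa$, the best choice is $\beta=1/3$, with ratio $\kappa^{1/3+o(1)}$. When $\kappa$ is unrestricted, it is $\beta_*=(3-\sqrt5)/2$, with ratio $N^{\beta_*+o(1)}$. Neither exponent can be improved by any fixed monotone rule that indexes or weights each server using only its own rate and queue length.

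## 1. Introduction

A dispatcher with unequal servers must decide how long a queue to tolerate at a fast server before using a slow one. In the Reflected UAS rule of Subedi [12], an exponent $\beta$ governs this decision. The value $\beta=1$ compares expected delays. Subedi reports that a policy with $\beta=0.85$ beats shortest-expected-delay routing (JSSQ) on a ten-server benchmark, but the stability analysis in [12] applies equally to every $\beta$. We ask which exponent is best when the load and the rates are not known in advance.

Joining the shortest queue is optimal for identical servers [13]. For JSSQ, there are numerical bounds [9] and an exact two-server analysis [11]. Breaking shortest-queue ties by speed is optimal in the fluid and Halfin–Whitt limits when the rates stay in a fixed range [2, 3]. The closest worst-case results concern routing that ignores queue lengths, where selfish choice loses a factor $N$ [7, 14]. We know of no earlier matching worst-case bounds for the queue-dependent rules studied here.

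There are two ways to lose. The first is to use slow servers too late. With many fast servers near capacity, each builds a queue of order $\kappa^\beta$ before the slow servers give enough help. This costs a factor of about $\kappa^\beta$.

The second is to use slow servers too early. One fast server at load $1-\kappa^{-\beta}$ could carry all the traffic with about $\kappa^\beta$ jobs present. The rule diverts enough of that traffic to occupy about $\kappa^{1-\beta}$ slow servers. This costs a factor $\kappa^{1-2\beta}$.

The two losses balance at $\beta=1/3$. Our main result, Theorem 5.3, shows that for $c>0$ and $0<\beta\le1$, no rate profile or load is worse than such two-speed systems by more than a power of $\log N$. The proof needs a resource-pooling estimate that is uniform in the number of servers, their rates and the load. We obtain it by combining exponential drift bounds [6], the steady-state approach to state-space collapse [4], and a layered induction in the spirit of [1].

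Section 2 defines the ratio. Section 3 gives the lower bounds, Section 4 the pooling estimate, and Section 5 the matching upper bound.

## 2. Model and Main Questions

Jobs arrive in a Poisson stream of rate $\lambda$ and are assigned at once to one of $N$ single-server queues. Service is exponential. We fix the time unit so that the rates satisfy

$$1=\mu_1\ge\mu_2\ge\dots\ge\mu_N>0.$$

Write $\Lambda_k:=\sum_{i\le k}\mu_i$ and assume $0<\lambda<\Lambda_N$. The queue-length vector is $Q$, its sum is $|Q|$, and its generator is $\mathcal L$.

### 2.1 Routing Law

Fix $\alpha>0$, $0<\beta\le1$, $\gamma\in\mathbb R$ and $c>0$. In state $q$, Reflected UAS selects server $i$ with probability

$$p_i(q)\propto\mu_i^\gamma\exp\bigl(-\alpha(q_i+c)/\mu_i^\beta\bigr).$$

Put $s_i:=\mu_i^\beta$, $v_i:=\mu_i^{1-\beta}$ and $S_k:=\sum_{i\le k}s_i$. As in [12], we write $p_i\propto e^{-\alpha x_i}$ with scores

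$$x_i(q):=\frac{q_i}{s_i}+o_i,\qquad o_i:=\frac c{s_i}-\frac\gamma\alpha\log\mu_i.$$

We also allow $\alpha=\infty$, which selects uniformly among the minimizers of $(q_i+c)/s_i$. JSSQ is the case $\alpha=\infty$, $\beta=c=1$.

Constants $C$ depend only on $(\alpha,\beta,\gamma,c)$ and may change from line to line. Let $H:=1+\log N$, and write $A\lesssim B$ for $A\le CH^CB$. With $a:=\min\{\alpha,1\}$,

$$p_i\le e^{-a(x_i-\min_jx_j)},\qquad o_i\ge\frac c{2s_i}-C,\qquad |o_i|\le\frac C{s_i}.\tag{1}$$

By (1), $\sum_ip_iq_i/s_i$ exceeds $\min_iq_i/s_i$ by an amount bounded in $q$. The weighted quadratic $V=\frac12\sum_iq_i^2/s_i$ of [12] therefore satisfies

$$\mathcal LV\le-(1-\lambda/\Lambda_N)\sum_iv_iq_i+\text{const}.$$

So the chain is positive recurrent and $\mathbb E|Q|<\infty$. Here and below we use the standard comparison bound [10]: if $f,h\ge0$ and $\mathcal Lf\le b-h$ for a constant $b$, then $\mathbb Eh\le b$ in stationarity.

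Let $I$ be the server selected by an arrival that finds the stationary state $Q$. Flow balance gives

$$\lambda\,\mathbb P(Q_i=m,\ I=i)=\mu_i\,\mathbb P(Q_i=m+1).\tag{2}$$

The throughput of server $i$ is $\lambda_i:=\lambda\mathbb P(I=i)=\mu_i\mathbb P(Q_i>0)$.

### 2.2 Worst-Case Ratio

Let $J$ be the lower long-run average of $\mathbb E|Q(t)|$, starting empty. Let $J^*$ be its infimum over all dispatching policies. These may use $\lambda$, all the rates and the history, but not remaining service times. By Little's law, $J/J^*$ is also the ratio of mean delays.

For a given rule and $1\le\kappa\le\infty$, define

$$\mathcal R(N,\kappa):=\sup J/J^*,$$

where the supremum is over systems of at most $N$ servers with rates at least $1/\kappa$, and over all stable loads.

### 2.3 Local Rules

A *local rule* consists of an index $\phi(q,\mu)$, nondecreasing in $q$, and a weight $w(q,\mu)>0$, nonincreasing in $q$. An arrival selects among the minimizers of $\phi(q_i,\mu_i)$ with probabilities proportional to $w(q_i,\mu_i)$. The same two functions are used in every system.

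Reflected UAS is local, with $\phi$ constant for $\alpha<\infty$ and $w$ constant for $\alpha=\infty$. Our questions are how $\mathcal R$ depends on $\beta$, and whether another local rule can improve on the best $\beta$.

## 3. Why Every Local Rule Loses

Fix a local rule and consider fast servers of rate $1$ and slow servers of rate $1/K$. Let $\theta\in\{0,1,\dots,\infty\}$ be the least $q$ such that either

- $\phi(q,1)>\phi(0,1/K)$, or
- $\phi(q,1)=\phi(0,1/K)$ and $w(q,1)\le6K\,w(0,1/K)$.

Put $\tau:=\theta+2$. For a fast server $i$ and a slow server $j$, monotonicity of $\phi$ and $w$ gives

$$q_i<\theta\ \Rightarrow\ p_j\le\frac{p_i}{6K},\qquad\quad q_i\ge\theta,\ q_j=0\ \Rightarrow\ p_j\ge\frac{p_i}{6K}.\tag{3}$$

We may assume that the chains below are positive recurrent, since otherwise $J=\infty$. Constants in this section are absolute.

### 3.1 Late Overflow

**Proposition 3.1.** *For every integer $K\ge1$,*

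$$\mathcal R(2K,K)\ge\frac{\tau}{C\log^3(3K)}.$$

*Proof.* Take $K$ fast servers, $K$ slow servers and $\lambda=K+\frac12$. Let $T$ be the number of jobs at the fast servers.

If $T<K\theta/2$, then more than $K/2$ fast servers have $q_i<\theta$, and one of these has $p_i\le2/K$. By (3), the slow servers together are selected with probability at most $1/(3K)$. So $T$ increases at rate at least

$$\Bigl(K+\frac12\Bigr)\Bigl(1-\frac1{3K}\Bigr)\ge K.$$

It always decreases at rate at most $K$. Hence $\mathbb P(T=m)\le\mathbb P(T=m+1)$ for $m<K\theta/2$, and $J\ge K\theta/4$.

For comparison, send an independent Poisson stream of rate $3/(4K)$ to each slow server, which then holds three jobs on average. Route the remaining stream, of rate $K-\frac14$, to the shortest fast queue. This is the nondegenerate slowdown regime of [5]. Theorem 4.4, whose proof does not use this section, applies with equal rates and $\delta=1/4$. It gives $J^*\le CK\log^3(3K)$. Finally, $\mathcal R\ge1$ lets us replace $\theta$ by $\tau$. $\square$

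### 3.2 Early Overflow

**Proposition 3.2.** *For every real $K\ge1$ with $\tau<\infty$, and every integer $M\ge1$,*

$$\mathcal R(M+1,K)\ge\frac1{8e}\min\Bigl\{\frac M\tau,\frac K{\tau^2}\Bigr\}.$$

*Proof.* Take one fast server, $M$ slow servers and $\lambda=1-1/\tau$. Using only the fast server shows that $J^*\le\tau$.

Let $B$ be the number of busy slow servers. Their total throughput is $F=\mathbb EB/K=\lambda\mathbb E[1-p_1]$. By (2),

$$\mathbb P(Q_1>m)=\lambda\mathbb E[p_1;Q_1\ge m]\ge\lambda\mathbb P(Q_1\ge m)-F.$$

Iterating gives $\mathbb P(Q_1>\theta)\ge\lambda^{\tau-1}-\tau F\ge e^{-1}-\tau F$. On the other hand, (3) gives

$$6\,\mathbb EB=6KF\ge\lambda\mathbb E[(M-B)p_1;Q_1\ge\theta]\ge M\,\mathbb P(Q_1>\theta)-\mathbb EB.$$

Therefore

$$J\ge\mathbb EB\ge\frac{M}{e(7+M\tau/K)}\ge\frac1{8e}\min\{M,K/\tau\}.\qquad\square$$

### 3.3 The Two Barriers

Let $\beta_*:=(3-\sqrt5)/2\approx0.382$. It satisfies $1-2\beta_*=\beta_*(1-\beta_*)$.

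**Theorem 3.3.** *Every local rule satisfies*

$$\mathcal R(2K,K)\ge\frac{K^{1/3}}{C\log^3(3K)}\quad(K=1,2,\dots),\qquad\limsup_{N\to\infty}\frac{\log\mathcal R(N,\infty)}{\log N}\ge\beta_*.$$

*Proof.* If $\tau\ge K^{1/3}$, apply Proposition 3.1. Otherwise apply Proposition 3.2 with $M=K$. This proves the first bound.

For the second, let $K$ be any large integer. If $\tau\ge K^{\beta_*}$, Proposition 3.1 gives ratio at least $K^{\beta_*-o(1)}$ with $2K$ servers. Otherwise take $M=\lceil K^{1-\beta_*}\rceil$ in Proposition 3.2. This gives ratio at least $K^{1-2\beta_*}/(8e)\ge M^{\beta_*}/C$ with $M+1$ servers. $\square$

## 4. Direct CTMC Tail Calculation

We return to Reflected UAS. We show that if the $k$ fastest servers can carry the load, then arrivals rarely accept a high score. Define

$$\Gamma_k:=\log\frac{3N}{\mu_k},\qquad g_k:=\frac1{s_k}+\frac1{S_kv_k},\qquad y_k(\delta):=\Gamma_k^3g_k+\frac{\Lambda_k}{S_k\delta}.$$

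The last term is the queue length of one pooled server with spare capacity $\delta$, measured in score units. The first term accounts for imperfect pooling.

### 4.1 Monotone Comparison

**Proposition 4.1.** *Let $Q'$ be the stationary state of the system with only servers $1,\dots,k$ and arrival rate $\lambda'\in[\lambda,\Lambda_k)$. There is a coupling with $Q_i\le Q_i'$ for all $i\le k$.*

*Proof.* Suppose $q_j\le q_j'$ for all $j\le k$, with equality at $i$. Then $\lambda p_i(q)\le\lambda'p_i'(q')$, and the two departure rates at $i$ agree. Coupling the jumps of each coordinate maximally therefore preserves the order. Start both systems empty and let time tend to infinity. $\square$

In Sections 4.2 and 4.3, only servers $1,\dots,k$ are present. We drop the subscript $k$ from $\Lambda,S,v,g,\Gamma$ and assume

$$\lambda=\Lambda-\delta,\qquad0<\delta\le Sv/8.\tag{4}$$

Note that $Sv\le\Lambda\le S$ and $1\le g\le gS\le e^\Gamma$. For a set $U$ of servers, $s(U)$ and $\mu(U)$ denote sums over $U$. Put

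$$\bar x:=\frac1S\sum_{i\le k}s_ix_i,\qquad O:=\max_{i\le k}o_i,\qquad G:=C_0Lg,$$

where $L\ge\Gamma^2$ is arbitrary and $C_0$ is a sufficiently large constant. The mean score $\bar x$ differs from $|q|/S$ by a constant.

### 4.2 Scores Above the Mean

**Proposition 4.2.** *Under (4),* $\ \mathbb P\bigl(\max_ix_i>\max\{\bar x,O\}+2G\bigr)\le e^{-L}$.

*Proof.* Fix $i$ and let $Z:=\min\{x_i-\bar x,\ x_i-O\}$. On $\{Z>G\}$, server $i$ is busy, and (1) gives $\lambda p_i\le Ne^{-aG}\le\mu_i/8$. Also $\mathcal L\bar x\ge-\delta/S\ge-v_i/8$.

On this set, both $x_i-\bar x$ and $x_i-O$ thus have drift at most $-3v_i/4$. Their jumps have size at most $g$, and their rate-weighted squared jumps sum to at most

$$2\mu_i/s_i^2+2\Lambda/S^2\le4gv_i.$$

Take $\eta:=1/(8g)$ and use $e^z\le1+z+z^2$ for $|z|\le1$. The generator of a minimum is at most the generator of the function attaining it. Hence

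$$\mathcal Le^{\eta Z}\le-\frac v{32g}e^{\eta Z}\quad\text{on }\{Z>G\}.$$

Elsewhere $\mathcal Le^{\eta Z}\le2\Lambda(e^{1/8}-1)e^{\eta G}\le\Lambda e^{\eta G}$. The comparison bound and Markov's inequality give

$$\mathbb P(Z>2G)\le32g\Lambda v^{-1}e^{-\eta G}.$$

The sum over $i$ is at most $32e^{3\Gamma-C_0L/8}\le e^{-L}$. $\square$

### 4.3 Scores Below the Median

Let $d:=\lfloor\log_2(S/s_k)\rfloor\le2\Gamma$. For $0\le j\le d+1$, define

$$u_j:=O+9G(d+1-j),\qquad U_j:=\{i:x_i\le u_j\},\qquad z_j:=2^{-j}S.$$

Let $\mathcal E:=\{s(U_0)\le S/2\}$. On $\mathcal E$, servers with high scores supply capacity but receive almost no arrivals. The servers with low scores therefore refill quickly.

**Proposition 4.3.** *Under (4),* $\ \mathbb P(\mathcal E,\ \text{some server is idle})\le e^{-L}$.

*Proof.* Put $b_j:=\mathbb P(\mathcal E,\ s(U_j)>z_j)$, so that $b_1=0$. An idle server belongs to $U_{d+1}$, and $z_{d+1}<s_k$. It therefore suffices to bound $b_{d+1}$.

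Fix $1\le j\le d$, and note that $gz_j\ge1$. When $s(U_j)\le z_j$, we have $\mu(U_j)\le z_j$ and

$$\lambda-\mu(U_j)\ge Sv/2-\delta\ge1/(3g).$$

Then $\lambda/(\lambda-\mu(U_j))\le1+3gz_j\le4gz_j$, which means

$$\mu(U_j)\le r\lambda,\qquad r:=1-\frac1{4gz_j}.\tag{5}$$

Let $\ell:=\min_ix_i$, and count the vacant positions below level $u_j$:

$$h:=\sum_i\lfloor s_i(u_j-x_i)\rfloor^+\le(u_j-\ell)^+s(U_j).$$

For an integer $m\ge2Gz_j$, consider the bounded function $f:=(h-m)^+\mathbf 1_{\mathcal E}$. There are three kinds of transition.

*Departures.* A departure cannot enter $\mathcal E$. It can raise $f$ only from a state in $\mathcal E\cap\{h\ge m\}$, only at a server in $U_j$, and only by one.

*Arrivals in $\mathcal E$.* These do not raise $f$. If $h>m$ and $s(U_j)\le z_j$, then $\ell<u_j-2G$. With probability at least $1-Ne^{-aG}$, the selected server has $x_i\le\ell+G\le u_j-1/s_i$, and $f$ falls by one.

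*Arrivals outside $\mathcal E$.* To enter $\mathcal E$, an arrival must select a server with $x_i>u_0-g\ge u_j+G$. This has probability at most $Ne^{-a(G+u_j-\ell)}$ and raises $f$ by at most $S(u_j-\ell)^+$. The product is at most $N^2e^{-aG}/a$.

Write $A_m:=\mathbb P(\mathcal E,\ h\ge m)$ and $\epsilon:=2N^2e^{-aG}/a$. These bounds and (5) give

$$0=\mathbb E\mathcal Lf\le r\lambda A_m+\Lambda b_j-\lambda(A_{m+1}-b_j)+\lambda\epsilon.$$

Since $\Lambda\le2\lambda$, we get $A_{m+1}\le rA_m+3b_j+\epsilon$. Iterate this $\lceil Gz_j\rceil$ times from $m=\lceil2Gz_j\rceil$ to obtain

$$\mathbb P(\mathcal E,\ h\ge4Gz_j)\le e^{-C_0L/4}+4e^\Gamma(3b_j+\epsilon).$$

Each $i\in U_{j+1}$ contributes at least $9Gs_i-1\ge8Gs_i$ to $h$. So $s(U_{j+1})>z_j/2$ forces $h>4Gz_j$, and the last display bounds $b_{j+1}$. After $d\le2\Gamma$ steps,

$$b_{d+1}\le\exp(C\Gamma^2-aC_0L/4),$$

with $C$ independent of $C_0$. This is at most $e^{-L}$ when $C_0$ is large. $\square$

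### 4.4 The Pooling Estimate

We return to the full system and define $Y:=(Q_I+1)/s_I$.

**Theorem 4.4.** *Suppose $\lambda\le\Lambda_k-\delta$ for some $k\le N$ and $\delta>0$. Then*

$$\mathbb P\bigl(Y>Ct\,y_k(\delta)\bigr)\le e^{-t}\quad(t\ge1),\qquad\mathbb E\sum_{i\le k}Q_i\le CS_k\,y_k(\delta).$$

*Proof.* We first bound the mean score $\bar x$ of the first $k$ servers. Replacing $\delta$ by $\min\{\delta,Sv/8\}$ increases $y_k(\delta)$ by at most $8g$. By Proposition 4.1, we may then assume (4).

Suppose $\bar x>u_0+2G$ and $\mathcal E$ fails. More than half of the $s$-weight has score at most $u_0$, so $\max_ix_i\ge2\bar x-u_0>\bar x+2G$. Propositions 4.2 and 4.3 therefore give

$$\mathbb P(\bar x>u_0+2G,\ \text{some server is idle})\le2e^{-L}.$$

The event $\{\bar x>u_0+2G\}$ equals $\{|Q|>m_0\}$ for an integer $m_0\ge0$. For $m\ge m_0$, flow balance for $|Q|$ yields

$$\lambda\mathbb P(|Q|\ge m)\ge\Lambda\bigl(\mathbb P(|Q|>m)-2e^{-L}\bigr).$$

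Hence $\mathbb P(|Q|\ge m_0+n)\le e^{-n\delta/\Lambda}+2e^{-L}\Lambda/\delta$.

Take $n=\lceil t\Lambda/\delta\rceil$ and $L=\Gamma^2+t+\log(\Lambda/\delta)$. By (1), $u_0+2G\le C\Gamma Lg$. The inequality $\log z\le\log z'+z/z'$, with $z'=\Gamma gS$, gives

$$\Gamma g\log(\Lambda/\delta)\le2\Gamma^2g+\frac\Lambda{S\delta}.$$

It follows that $\mathbb P(\bar x>Ct\,y_k(\delta))\le3e^{-t}$. Since $\sum_{i\le k}Q_i\le S(\bar x+C)$, this proves the second claim.

In the full system $\min_ix_i\le\bar x$. By (1), we have $x_I\le\min_ix_i+(t+\log N)/a$ except with probability $e^{-t}$, and always $Y\le C(x_I+C)$. Thus $\mathbb P(Y>Ct\,y_k(\delta))\le4e^{-t}$. Replacing $t$ by $3t$ removes the prefactor. $\square$

## 5. The Worst-Case Ratio

We will twice discard servers that contribute little capacity. Given $j\le N$ and $\epsilon>0$, *trimming $j$ at $\epsilon$* gives the largest $k\le j$ with $k\mu_k\ge\epsilon$, or $k=0$ if there is none. The harmonic sum bounds the lost capacity:

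$$\Lambda_j-\Lambda_k\le\epsilon H.\tag{6}$$

### 5.1 A Lower Bound for the Optimum

**Proposition 5.1.** *Always $J^*\ge\lambda$. If $\lambda\ge1/2$, there is a $k$ with $\Lambda_k>\lambda$ and*

$$k+\frac{\Lambda_k}{\Lambda_k-\lambda}+\frac{\Lambda_k}{k\mu_k}\le CHJ^*.$$

*Proof.* We use the standard comparison with a pooled system, as in [2]. Put $\Lambda_m:=\Lambda_N$ for $m>N$. With $m$ jobs present, every policy has departure rate at most $\Lambda_m$. Thus $J^*\ge\mathbb EB$, where $B$ is the stationary birth–death chain with birth rate $\lambda$ and death rates $\Lambda_m$. In particular, $J^*\ge\mathbb E\Lambda_B=\lambda$.

Let $n\ge1$ be the least integer with $\Lambda_n\ge\lambda(1+1/n)$. If $n\ge2$, then $\Lambda_m<\lambda(1+\frac1{n-1})$ for all $m<n$. Hence

$$\mathbb P(B=m')\ge e^{-1}\mathbb P(B=m)\qquad(m\le m'<n).$$

Pairing $m$ with $n-1-m$ gives $\mathbb P(B\ge\frac{n-1}2)\ge\frac14$. For $\lambda\ge1/2$, we conclude that $n\le8J^*+1\le10J^*$. Also $\Lambda_n\le\Lambda_{n-1}+1\le4\lambda$.

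Trim $\min\{n,N\}$ at $\lambda/(2nH)$ to obtain $k$. By (6), $\Lambda_k\ge\lambda(1+\frac1{2n})$. The three terms in the statement are at most $n$, $2n+1$ and $8nH$. $\square$

### 5.2 Flow to the Slow Servers

**Proposition 5.2.** *If $\Lambda_k>\lambda$ and $1/N\le\sigma\le1$, then*

$$\sum_{i:\,s_i\le\sigma}\lambda_i\lesssim\sigma+k\sigma^{1/\beta}.$$

*Proof.* Let $\epsilon:=C_1H^4\sigma$, with $C_1$ large. Let $j_0$ be the number of servers with $s_i\ge\epsilon$, so that $\lambda-\Lambda_{j_0}\le k\epsilon^{1/\beta}$. Trim $j_0$ at $\epsilon$ to obtain $j$, and put $\lambda':=\min\{\lambda,\Lambda_j-\epsilon\}$. By (6),

$$\lambda-\lambda'\le k\epsilon^{1/\beta}+(H+1)\epsilon\lesssim\sigma+k\sigma^{1/\beta}.$$

If $\lambda'\le0$, we are done. Otherwise $j\ge1$, and

$$s_j\ge\epsilon,\qquad S_jv_j\ge j\mu_j\ge\epsilon,\qquad\mu_j\ge N^{-2}.$$

Hence $y_j(\epsilon)\le CH^3/\epsilon$.

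Apply Theorem 4.4 at arrival rate $\lambda'$ with $t=2H$. For large $C_1$, it gives $\mathbb P(Y\ge1/\sigma)\le N^{-2}$. Selecting a server with $s_i\le\sigma$ forces $Y\ge1/\sigma$. At arrival rate $\lambda'\le N$, these servers therefore have total throughput at most $1/N\le\sigma$.

Now raise the arrival rate to $\lambda$. By Proposition 4.1, no server's throughput decreases. So the throughput of any set of servers increases by at most $\lambda-\lambda'$. $\square$

### 5.3 Matching Bounds

Define

$$\Psi_1:=\min\{N,\kappa\}^\beta,\qquad\Psi_2:=\sup_{1\le K\le\kappa}\min\{K^{1-2\beta},NK^{-\beta}\}.$$

Then $\Psi_2=\min\{\kappa,N^{1/(1-\beta)}\}^{1-2\beta}$ for $\beta<1/2$, and $\Psi_2=1$ for $\beta\ge1/2$.

**Theorem 5.3.** *Fix $\alpha\in(0,\infty]$, $\beta\in(0,1]$, $\gamma\in\mathbb R$ and $c>0$. There is a constant $C$ such that, for all $N\ge1$ and $1\le\kappa\le\infty$, Reflected UAS satisfies*

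$$\frac{\Psi_1+\Psi_2}{C(1+\log N)^3}\le\mathcal R(N,\kappa)\le C(1+\log N)^C(\Psi_1+\Psi_2).$$

*Proof. Lower bound.* The threshold of Section 3 is

$$\theta=\Bigl\lceil c(K^\beta-1)+\frac{(\gamma-1)\log K-\log6}\alpha\Bigr\rceil^+,$$

so $K^\beta/C\le\tau\le CK^\beta$. The case $N=1$ is trivial. For $N\ge2$, Proposition 3.1 with $K=\lfloor\min\{N/2,\kappa\}\rfloor$ gives the term $\Psi_1$. Proposition 3.2 with $M=N-1$ and arbitrary $K\le\kappa$ gives the term $\Psi_2$.

*Upper bound in light traffic.* If $\lambda\le1/2$, apply Theorem 4.4 with $k=1$ and $\delta=1/2$. Since $y_1(1/2)\lesssim1$, equation (2) gives

$$J=\lambda\,\mathbb E\frac{Q_I+1}{\mu_I}\le\lambda\,\mathbb EY^{1/\beta}\lesssim\lambda\le J^*.$$

*From scores to queue lengths.* Now let $\lambda>1/2$. Take $k$ from Proposition 5.1 and put

$$y:=y_k(\Lambda_k-\lambda),\qquad\xi_i:=\lambda_i/v_i=s_i\mathbb P(Q_i>0).$$

By Theorem 4.4, $\mathbb P(Y>Cty,\ I=i)\le\min\{\lambda_i/\lambda,e^{-t}\}$ for $t\ge1$. Integrating and using (2),

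$$\mathbb EQ_i=\frac\lambda{v_i}\mathbb E[Y;I=i]\le Cy\,\xi_i\Bigl(2+\log\frac\lambda{\lambda_i}\Bigr).$$

We have $\lambda\le N$, $\lambda_i\ge\xi_i^{1/\beta}$ and $\xi\log(1/\xi)\le\xi\log N+1/N$. Therefore

$$J\lesssim y\Bigl(1+\sum_i\xi_i\Bigr).\tag{7}$$

*Summing over servers.* Let $K_0:=1/\mu_k$, and let $\Psi'\le\Psi_2$ be the supremum defining $\Psi_2$, restricted to $K\ge K_0$. The first $k$ servers contribute at most $S_k$ to the sum in (7). Servers with $s_i<1/N$ contribute at most $1\le S_k$.

The rest lie in at most $CH$ classes $\{i:\sigma/2<s_i\le\sigma\}$, where $\sigma=2^{-l}s_k\ge1/N$ and $l\ge0$ is an integer. For a nonempty class, write $\sigma=K^{-\beta}$, so that $K_0\le K\le\kappa$. Its contribution is at most $N\sigma=NK^{-\beta}$. By Proposition 5.2, it is also

$$\lesssim\sigma^{1-1/\beta}(\sigma+k\sigma^{1/\beta})\le K^{1-2\beta}+S_k.$$

Thus $1+\sum_i\xi_i\lesssim S_k+\Psi'$. Substituting in (7) and using Proposition 5.1,

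$$J\lesssim\Gamma_k^3\,g_k(S_k+\Psi')+J^*\Psi_2.\tag{8}$$

*Comparison with the optimum.* Put $u:=\Lambda_k/(k\mu_k)\in[1,\kappa]$ and $m:=\max\{k,u\}$. Then $m\lesssim J^*$ and $K_0\le ku\le m\min\{m,N\}$. Expand

$$g_k(S_k+\Psi')=\frac{S_k}{s_k}+\frac1{v_k}+\frac{\Psi'}{S_kv_k}+\frac{\Psi'}{s_k}.$$

By concavity of $z\mapsto z^\beta$, the first term satisfies

$$S_k/s_k\le ku^\beta\le m\min\{k,u\}^\beta\le m\Psi_1.$$

Since $m\ge\max\{\sqrt{K_0},K_0/N\}$, the second satisfies

$$1/v_k=K_0^{1-\beta}\le m\min\{K_0^{1/2-\beta},NK_0^{-\beta}\}\le m\Psi_2.$$

The third is at most $m\Psi_2$, because $S_kv_k\ge k\mu_k\ge1/m$. So is the fourth: for $\beta\le1/2$ we have $1/s_k=K_0^\beta\le m$, and for $\beta>1/2$ we have $\Psi'/s_k\le K_0^{1-\beta}=1/v_k$. Hence

$$g_k(S_k+\Psi')\lesssim J^*(\Psi_1+\Psi_2).$$

By (8), the theorem follows whenever $K_0$ is at most a fixed power of $N$, since then $\Gamma_k\lesssim1$.

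*Extreme speed ratios.* Suppose $\beta<1$, and let $\omega:=\min\{\beta,1-\beta\}$. We may assume $K_0>N^{4/\omega}$. Then $g_k\le2K_0^{1-\omega}$, $\Gamma_k^3\le CK_0^{\omega/2}$ and $S_k+\Psi'\le2N$. The first term of (8) is at most

$$CNK_0^{1-\omega/2}\le CK_0/N\le Cm\lesssim J^*.$$

Finally, suppose $\beta=1$. We may assume $K_0>N$, so that $\Psi_1=N$. Equations (1) and (2) give

$$J-CN\le\lambda\mathbb Ex_I\le\lambda\bigl(\mathbb E\min_ix_i+CH\bigr)\le\lambda\Bigl(\frac{J+CN}{\Lambda_N}+CH\Bigr).$$

Since $J<\infty$, rearranging yields

$$J\le CNH\frac{\Lambda_N}{\Lambda_N-\lambda}\le CNH\frac{\Lambda_k}{\Lambda_k-\lambda}\lesssim NJ^*.\qquad\square$$

### 5.4 The Best Exponents

**Corollary 5.4.** *Fix parameters as in Theorem 5.3.*

1. *If $\kappa\to\infty$ with $N\ge2\kappa$ and $\log N=\kappa^{o(1)}$, then $\mathcal R(N,\kappa)=\kappa^{\max\{\beta,1-2\beta\}+o(1)}$. The exponent is minimized only at $\beta=1/3$, where it equals $1/3$.*
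2. *As $N\to\infty$, $\mathcal R(N,\infty)=N^{\chi(\beta)+o(1)}$, where $\chi(\beta)=(1-2\beta)/(1-\beta)$ for $\beta\le\beta_*$ and $\chi(\beta)=\beta$ otherwise. The exponent is minimized only at $\beta_*$, where it equals $\beta_*$.*

*In neither case does any local rule achieve an exponent below this minimum.*

*Proof.* Take logarithms in Theorem 5.3. The final assertion follows from Theorem 3.3. $\square$

**Table 1.** Worst-case exponents in the two regimes of Corollary 5.4.

| $\beta$ | Exponent of $\kappa$ | Exponent of $N$ |
|---|---|---|
| $1$ (includes JSSQ) | $1$ | $1$ |
| $0.85$ (default in [12]) | $0.85$ | $0.85$ |
| $1/2$ | $1/2$ | $1/2$ |
| $\beta_*$ | $0.382$ | $\mathbf{0.382}$ |
| $1/3$ | $\mathbf{1/3}$ | $1/2$ |
| $1/4$ | $1/2$ | $2/3$ |

*Remark 5.5.* The estimate $\tau\ge K^\beta/C$ also holds for $\beta>1$. By Proposition 3.1, such a choice gives an exponent at least $\beta$ in both regimes.

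*Remark 5.6.* For $\alpha<\infty$ and $\beta<1$, the upper bound needs some factor that grows with $N$. Take one fast server and $N-1$ servers of rate $1/\kappa$. Let $\lambda\to0$ and then $N\to\infty$. Almost every arrival selects a slow server, while $J^*\le\lambda/(1-\lambda)$. Hence $\sup_N\mathcal R(N,\kappa)\ge\kappa$.

## 6. Discussion and Scope

With $c>0$ and time measured in units of the fastest server, $\beta$ alone determines the polynomial order of the worst-case ratio. Fixed values of $\alpha$, $\gamma$ and $c$ affect only constants and logarithmic factors. Lowering $\beta$ from $1$ to $0.85$ improves this order, and the best values are much smaller still. This does not identify the best exponent for a particular system, such as the ten-server benchmark of [12].

The lower bounds rely on locality. A local rule uses one overflow threshold whether there is one fast server or many, and these two systems need very different thresholds. Theorem 3.3 does not cover rules that use the load or the whole rate vector, such as the separable rules of [8].

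We have not determined the correct power of $\log N$, or whether the logarithms can be removed when $\alpha=\infty$. The proofs use Poisson arrivals and exponential service throughout.

## References

[1] Y. Azar, A. Z. Broder, A. R. Karlin and E. Upfal. Balanced allocations. *SIAM Journal on Computing* 29, 1999.

[2] S. Bhambay and A. Mukhopadhyay. Asymptotic optimality of speed-aware JSQ for heterogeneous service systems. *Performance Evaluation*, 2022.

[3] B. Büke, A. Mukhopadhyay and Ö. Tekin. Load balancing with individually heterogeneous servers. arXiv:2607.13748, 2026.

[4] A. Eryilmaz and R. Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. *Queueing Systems* 72, 2012.

[5] V. Gupta and N. Walton. Load balancing in the nondegenerate slowdown regime. *Operations Research* 67, 2019.

[6] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability* 14, 1982.

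[7] M. Haviv and T. Roughgarden. The price of anarchy in an exponential multi-server. *Operations Research Letters* 35, 2007.

[8] K. R. Krishnan. Joining the right queue: a state-dependent decision rule. *IEEE Transactions on Automatic Control* 35, 1990.

[9] J. C. S. Lui, R. R. Muntz and D. Towsley. Bounding the mean response time of the minimum expected delay routing policy: an algorithmic approach. *IEEE Transactions on Computers* 44, 1995.

[10] S. P. Meyn and R. L. Tweedie. Stability of Markovian processes III: Foster–Lyapunov criteria for continuous-time processes. *Advances in Applied Probability* 25, 1993.

[11] J. Selen, I. Adan, S. Kapodistria and J. van Leeuwaarden. Steady-state analysis of shortest expected delay routing. *Queueing Systems* 84, 2016.

[12] K. Subedi. Reflected UAS: Corrected deterministic stability and direct CTMC drift calculation. arXiv:2607.28688, 2026.

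[13] W. Winston. Optimality of the shortest line discipline. *Journal of Applied Probability* 14, 1977.

[14] T. Wu and D. Starobinski. On the price of anarchy in unbounded delay networks. *Proceedings of GameNets*, 2006.
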